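\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\lcm}{lcm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Number of Traces Needed to Solve a Tropical Extremal Problem with Linear Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the max-plus problem of minimizing $\bm{x}^{-}A\bm{x}$ subject to $B\bm{x}\leq\bm{x}$, where $A$ and $B$ are matrices of order $n$. Krivulin's closed-form solution expresses the minimum through $n$ traces of polynomials of degree at most $n$ in $A$ and $B$. We study how many traces of degree at most $d$ are needed to find the minimum exactly and deterministically. For all $d\geq2n^{3}$, the answer is $\Theta(1+n/\log d)$ if the polynomials are fixed in advance, and $\Theta(1+\sqrt{n/\log d})$ if their coefficients may depend on earlier traces. Both bounds are attained by closed forms without branching. For $d=n$ and fixed polynomials, none of the $n$ traces can be saved. With dependent coefficients, there is a threshold at degree $2n$. Linearly many traces are needed when $d\leq(2-\varepsilon)n$ for a fixed $\varepsilon>0$, whereas a procedure with branching uses $O(\sqrt{n}\log^{4}n)$ traces when $d=2n$.
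\end{abstract}

\section{Introduction}

Tropical (idempotent) mathematics \cite{Baccelli1992,Butkovic2010} gives a common language to many minimax problems of scheduling and location. One attraction of this language is that an optimum can often be written as an explicit matrix expression. Once such an expression is known, it is natural to ask how much shorter it can be made.

A basic example is the problem of minimizing $\bm{x}^{-}A\bm{x}$ subject to $B\bm{x}\leq\bm{x}$ for matrices of order $n$. Using a binomial identity for traces, Krivulin \cite{Krivulin2012} proved that the minimum is given, in tropical notation, by
\begin{equation}
\theta
=
\bigoplus_{k=1}^{n}\ \bigoplus_{0\leq i_{1}+\cdots+i_{k}\leq n-k}\tr^{1/k}(AB^{i_{1}}\cdots AB^{i_{k}}),
\label{E-source}
\end{equation}
and that the solutions are the vectors $(\theta^{-1}A\oplus B)^{\ast}\bm{u}$ with regular $\bm{u}$. An irreducibility assumption in that result was removed in \cite{Krivulin2015}. In \cite{Krivulin2017}, the terms with the same $k$ are collected under one trace. This leaves $n$ traces of polynomials in $A$ and $B$ of degree at most $n$, which are evaluated with $O(n^{2})$ matrix operations.

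There are other ways to obtain $\theta$, since it is the spectral radius of $C=AB^{\ast}$. Karp's algorithm \cite{Karp1978} takes $O(n^{3})$ scalar operations, but works with individual entries. Methods of Newton--Dinkelbach type \cite{Dinkelbach1967,Radzik1992}, used in tropical optimization in \cite{Gaubert2012}, find $\theta$ as the root of a function with up to $n$ linear pieces. Baby steps and giant steps in the manner of \cite{Paterson1973} reduce the number of full matrix products to $O(\sqrt{n})$, but leave the number of traces unchanged. Finally, the single trace of $C^{m}$ suffices if $m=\lcm(1,\ldots,n)$, at the price of exponential degree. We know of no earlier lower bound on the number of traces, and of no earlier formula of polynomial degree with $O(n^{1-\varepsilon})$ traces.

In this paper, we examine the trade-off between the number of traces and their degree $d$, for exact deterministic evaluation of $\theta$ in the max-plus semifield. We prove that the $n$ traces in \eqref{E-source} are exactly optimal among formulas of degree $n$ with fixed polynomials. If earlier traces may enter the coefficients of later ones, linearly many are still needed for $d\leq(2-\varepsilon)n$. For $d\geq2n^{3}$, however, we give an explicit closed form with at most $4\sqrt{n}+2$ traces, and show that the least possible number is of order $1+\sqrt{n/\log d}$. The lower bound allows arbitrary operations on the values of the traces. When such operations, including branching, are also allowed in the upper bound, the drop to $n^{1/2+o(1)}$ occurs already at $d=2n$. These results concern the number of traces and matrix operations in a solution, and do not improve the running time of Karp's algorithm.

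We begin with notation and three lemmas on sets of integers. We then define trace formulas, state the main result, and prove the lower and upper bounds. Two numerical examples conclude the paper.

\section{Preliminary Results}

This section collects the facts on which the proofs rest. The algebraic material is standard and can be found in \cite{Baccelli1992,Butkovic2010}. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute, and $[m]$ denotes the set $\{1,\ldots,m\}$.

\subsection{Idempotent Semifield and Matrix Algebra}

We work in the semifield $\mathbb{R}_{\max,+}$, which is the set $\mathbb{R}\cup\{-\infty\}$ with the operations $\oplus=\max$ and $\otimes=+$. Inversion in the semifield is the change of sign, and a rational power is a rational multiple. From now on, scalar expressions are written in conventional arithmetic unless stated otherwise.

Matrix operations are tropical, so that
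$$
\{X\oplus Y\}_{ij}=\max(x_{ij},y_{ij}),
\quad
\{XY\}_{ij}=\max_{k}(x_{ik}+y_{kj}),
\quad
\{c\otimes X\}_{ij}=c+x_{ij}.
$$
The identity matrix $I$ has $0$ on the diagonal and $-\infty$ elsewhere. The matrix with all entries $-\infty$ is denoted by $O$. For a matrix $X$ of order $n$, we put
$$
\tr X=\max_{i}x_{ii},
\qquad
\Tr X=\max_{m\in[n]}\tr X^{m},
\qquad
X^{\ast}=I\oplus X\oplus\cdots\oplus X^{n-1}.
$$
The spectral radius of $X$ is $\max_{m\in[n]}(\tr X^{m})/m$. A vector $\bm{x}$ is regular if its entries are finite, and then $\bm{x}^{-}$ is the row vector with entries $-x_{i}$.

\subsection{Words and Closed Walks}\label{S-walks}

A pair $(A,B)$ of matrices of order $n$ is \emph{admissible} if $A$ has finite spectral radius and $\Tr B\leq0$.

A \emph{word} is a product of letters $A$ and $B$. Its \emph{length} is the number of letters, and its \emph{order} is the number of letters $A$. A \emph{polynomial of degree at most $d$} is a sum $\bigoplus_{w}c_{w}\otimes w$ over the words of length at most $d$, with $c_{w}\in\mathbb{R}\cup\{-\infty\}$. Let $S_{k,\ell}$ be the sum of all words of order $k$ and length at most $\ell$. Since the trace is invariant under cyclic shifts of a word, \eqref{E-source} reads
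\begin{equation}
\theta=\max_{k\in[n]}\frac{\tr S_{k,n}}{k}.
\label{E-theta}
\end{equation}
This number is finite for every admissible pair.

The \emph{graph} of the pair has vertex set $[n]$. It has an arc from $i$ to $j$ with label $A$ and weight $a_{ij}$ whenever $a_{ij}$ is finite, and likewise for $B$. The trace of a word is the greatest weight of a closed walk that spells the word. For a closed walk $W$, we denote its length by $|W|$, its order by $k(W)$, and its weight by $\omega(W)$. A \emph{cycle} is a closed walk without repeated vertices.

Given a real number $t$, we call $W$ \emph{$t$-positive} if $\omega(W)-tk(W)>0$. For an admissible pair, the following properties hold.
\begin{itemize}
\item[(a)]
Two $t$-positive closed walks with a common vertex can be spliced into one $t$-positive closed walk. Lengths, orders and weights add up.
\item[(b)]
A $t$-positive closed walk contains a $t$-positive cycle, since it decomposes into cycles. This cycle has order at least $1$, because $\Tr B\leq0$.
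\item[(c)]
A $t$-positive closed walk exists if and only if $t<\theta$. This follows from (b) and \eqref{E-theta}.
\end{itemize}

We also need the familiar fact that $\theta$ is the spectral radius of
$$
C=AB^{\ast}.
$$
Indeed, $C^{m}$ is a sum of words of order $m$, so (c) gives $\tr C^{m}\leq m\theta$ for all $m\geq1$. Conversely, every word of order $k$ in \eqref{E-source} occurs in $C^{k}$. Note that $C^{m}$ is a polynomial of degree at most $mn$.

\subsection{Covering Integers by Divisors}

We use the classical estimates of Chebyshev and Mertens \cite[Ch.~XXII]{Hardy2008} in the following form. For $z\geq2$, the interval $(z/2,z]$ contains $\Omega(z/\log z)$ primes, and, with summation over prime powers $q$,
$$
\sum_{q\leq z}\ln q\leq cz,
\qquad
\sum_{q\leq z}\frac{1}{q}=\ln\ln z+O(1),
$$
where $c$ is an absolute constant.

\begin{lemma}\label{L-cover}
For any integers $K\geq2$ and $D\geq K^{2}$, there is a set $M\subseteq[D]$ with $O(1+K/\log D)$ elements such that every number in $[K]$ divides an element of $M$.
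\end{lemma}
\begin{proof}
For each $r\geq1$, we cover the numbers with exactly $r$ distinct prime factors, and then sum over $r$.

Put $\beta=D^{1/(4r)}$. List the prime powers up to $K$ in increasing order and cut the list into blocks, closing a block as soon as its product exceeds $\beta$. The last block may remain unfinished. Number the blocks from $0$, and let $2=b_{0}<b_{1}<\cdots$ be their least elements.

The product of block $j$ is at most $\beta^{2}b_{j}$. This is clear for a block with one element. In a longer block, the elements before the last have product at most $\beta$. The last one is at most twice its predecessor $q$, since $(q,2q]$ contains a power of $2$. Thus the whole product is at most $2\beta^{2}\leq\beta^{2}b_{j}$.

The $j$ blocks that precede $b_{j}$ are closed, and therefore
\begin{equation}
j\ln\beta\leq cb_{j}.
\label{I-blocks}
\end{equation}

Next we verify that
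\begin{equation}
\sum_{j}\frac{1}{b_{j}}\leq\ln r+O(1).
\label{I-reciprocal}
\end{equation}
If there are terms with $j\geq1$ and $b_{j}\leq\beta$, then $\beta\geq2$ and these terms have $j\leq\beta$. By \eqref{I-blocks}, their sum is at most $c(1+\ln\beta)/\ln\beta=O(1)$. If there are terms with $b_{j}>\beta$, their sum is at most $\ln\ln K-\ln\ln\max(\beta,2)+O(1)$. Since $\ln K\leq2r\ln\beta$, inequality \eqref{I-reciprocal} follows.

Let $k\leq K$ be a product of $r$ powers of distinct primes, which lie in blocks $j_{1}\leq\cdots\leq j_{r}$. If $j_{r}=0$, then $k$ divides the product $m_{0}$ of the block $0$ constructed for $r=1$, because that block contains block $0$ for every $r$. We include $m_{0}\leq2D^{1/2}\leq D$ in $M$. It also covers $k=1$.

If $j_{r}\geq1$, we include in $M$ the product of the $r$ block products. This number is a multiple of $k$ and is at most $\beta^{2r}b_{j_{1}}\cdots b_{j_{r}}\leq D^{1/2}K\leq D$. For fixed $j_{1},\ldots,j_{r-1}$, inequality \eqref{I-blocks} leaves at most $cK/(b_{j_{1}}\cdots b_{j_{r-1}}\ln\beta)$ values of $j_{r}\geq1$. Hence the number of elements included is at most
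$$
\frac{4crK}{\ln D}\sum_{j_{1}\leq\cdots\leq j_{r-1}}\frac{1}{b_{j_{1}}\cdots b_{j_{r-1}}}
\leq
\frac{4crK}{\ln D}\left(\frac{2}{3}\right)^{r-1}\prod_{j}\left(1-\frac{3}{2b_{j}}\right)^{-1},
$$
as one sees by expanding each factor in a geometric series. Since $(1-z)^{-1}\leq e^{2z}$ for $0\leq z\leq3/4$, the last product is $O(r^{3})$ by \eqref{I-reciprocal}. The series $\sum_{r}r^{4}(2/3)^{r}$ converges, which completes the proof.
\end{proof}

\subsection{Sets That Avoid Prescribed Sums}

The next two lemmas are needed only for formulas of degree $2n$. We recall the greedy bound for hitting sets. If each of $N\geq1$ subsets contains at least a fraction $\alpha$ of a finite ground set, then some set of at most $1+\alpha^{-1}\ln N$ points meets them all. Indeed, one can always choose a point that lies in a fraction $\alpha$ of the subsets not yet met.

The first lemma uses a cube-doubling argument, similar to that in \cite{Babai1984}.

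\begin{lemma}\label{L-cubes}
Let $n\geq3$, $1\leq j\leq\ell\leq n$ and $\sigma=\lceil\log_{3/2}n\rceil+1$. Then there is a set $M$ of $O((\ell/j)\log^{3}n)$ positive integers with the following property. For every $X\subseteq[\ell]$ with $|X|\geq j$, some sum of at most $\sigma$ elements of $X$, with repetitions allowed, belongs to $M$.
\end{lemma}
\begin{proof}
Given $X$, take any $k_{1}\in X$ and put $Y_{1}=\{k_{1}\}$. Suppose that $|Y_{i}|\leq j/2$. Since $\sum_{k\in X}|Y_{i}\cap(Y_{i}+k)|\leq|Y_{i}|^{2}$, there is $k_{i+1}\in X$ with $|Y_{i}\cap(Y_{i}+k_{i+1})|\leq|Y_{i}|/2$. The set $Y_{i+1}=Y_{i}\cup(Y_{i}+k_{i+1})$ then has at least $3|Y_{i}|/2$ elements.

For some $i\leq\sigma$, we thus reach a set $Y_{i}\subseteq[\sigma\ell]$ with more than $j/2$ elements, each a sum of at most $\sigma$ elements of $X$. This set is determined by $k_{1},\ldots,k_{i}$, so at most $(n+1)^{\sigma}$ sets arise from all $X$ together. By the greedy bound, at most $1+(2\sigma^{2}\ell/j)\ln(n+1)$ points meet them all.
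\end{proof}

For sums of two elements, we combine the container argument of Kleitman and Winston \cite{Kleitman1982} with matrix concentration, applied as for random Cayley graphs in \cite{Landau2004}. In the rest of this subsection, matrix algebra is conventional.

The matrix Bernstein inequality \cite[Theorem~1.4]{Tropp2012} states the following. Let $X_{z}$ be finitely many independent symmetric random matrices of order $u$, with mean zero and norm at most $1$, such that $\|\sum_{z}\mathbb{E}X_{z}^{2}\|\leq V$. Then, for $x>0$, the largest eigenvalue of $\sum_{z}X_{z}$ is at least $x$ with probability at most $u\exp(-x^{2}/(2V+2x/3))$.

\begin{lemma}\label{L-containers}
Suppose that $U\subseteq[n]$, $h\geq1$, $0<p\leq1$ and $p|U|\geq768h^{2}\ln(4n)$.

Then there are a set $M\subseteq[2n]$ and a family $\mathcal{F}$ of subsets of $U$ such that the following statements hold:
\begin{enumerate}
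\item $|M|\leq4pn$ and $\ln|\mathcal{F}|\leq3p^{-1}\ln(8h)\ln(n+1)$.
\item Every member of $\mathcal{F}$ has at most $|U|/(4h)$ elements.
\item Every $X\subseteq U$ with $(X+X)\cap M=\emptyset$ lies in a member of $\mathcal{F}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $u=|U|$. Include each $z\in[2n]$ in $M$ independently with probability $p$, and let $\xi_{z}$ be the indicator of this event. Let $E_{z}$ be the matrix indexed by $U$ whose entry $(a,b)$ is $1$ if $a+b=z$ and $0$ otherwise. It is symmetric and has norm at most $1$. The sum $\sum_{z}E_{z}$ is the all-ones matrix, and $\sum_{z}E_{z}^{2}$ is $u$ times the identity.

Apply the Bernstein inequality with $X_{z}=(p-\xi_{z})E_{z}$, $V=pu$ and $x=pu/(16h)$. The resulting probability is at most $n\exp(-pu/(768h^{2}))\leq1/4$. By Markov's inequality, $|M|>4pn$ with probability at most $1/2$. We fix a set $M$ for which neither event occurs.

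Call $b$ a \emph{partner} of $a$ if $a+b\in M$. Let $Y\subseteq U$ have at least $u/(8h)$ elements. Evaluating the quadratic form of $\sum_{z}X_{z}$ at the indicator of $Y$, we find at least $p|Y|^{2}-x|Y|\geq p|Y|^{2}/2$ ordered pairs of partners in $Y$. Hence some element of $Y$ has at least $p|Y|/2$ partners in $Y$. Denote the least such element by $a(Y)$.

Now let $X$ be as in the third statement. Start with $Y=U$ and $R=\emptyset$, and repeat the following step while $|Y|\geq u/(8h)$. If $a(Y)\notin X$, delete $a(Y)$ from $Y$. Otherwise, move $a(Y)$ from $Y$ to $R$ and delete its partners from $Y$. These partners lie outside $X$, so $X\subseteq R\cup Y$ throughout.

Each addition to $R$ multiplies $|Y|$ by at most $1-p/2$. Therefore, at the end,
$$
|R|\leq1+2p^{-1}\ln(8h)\leq3p^{-1}\ln(8h)\leq24h/p\leq u/(8h),
$$
and $|R\cup Y|\leq u/(4h)$. The final set $Y$ is determined by the final set $R$, because the procedure makes the same steps when run with $R$ in place of $X$. We can thus take for $\mathcal{F}$ the family of all final sets $R\cup Y$.
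\end{proof}

\section{Trace Formulas for the Constrained Problem}

For an admissible pair $(A,B)$, consider the problem
\begin{equation}
\begin{split}
&\min\ \bm{x}^{-}A\bm{x},
\\
&B\bm{x}\leq\bm{x},
\end{split}
\label{P-xAx}
\end{equation}
over regular vectors $\bm{x}$. By \cite{Krivulin2012,Krivulin2015}, the minimum is the number $\theta$ in \eqref{E-theta}, and the solutions are $\bm{x}=(((-\theta)\otimes A)\oplus B)^{\ast}\bm{u}$ for all regular $\bm{u}$. The complete solution thus involves no traces other than those used for $\theta$.

A \emph{trace formula of degree $d$ with $r$ traces} successively evaluates
$$
\tau_{j}=\tr P_{j}(A,B),
\qquad
j=1,\ldots,r,
$$
and returns a value $F(\tau_{1},\ldots,\tau_{r})$. Here $P_{j}$ is a polynomial of degree at most $d$ whose coefficients are functions of $\tau_{1},\ldots,\tau_{j-1}$. These functions and the function $F$ are arbitrary, and the number of terms in $P_{j}$ is not restricted. The formula is \emph{flat} if all coefficients are constant.

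Let $N(n,d)$ be the least number of traces in a formula of degree $d$ that returns $\theta$ for every admissible pair of order $n$. Let $N_{0}(n,d)$ be the same number for flat formulas. By \eqref{E-theta}, we have $1\leq N(n,d)\leq N_{0}(n,d)\leq n$ for all $d\geq n$.

\subsection{The Main Result}

\begin{theorem}\label{T-main}
Let $n\geq3$ and $d\geq n$ be integers.

Then the following statements hold:
\begin{enumerate}
\item $N_{0}(n,n)=n$ and $N_{0}(n,d)=\Omega(1+n/\log d)$.
\item $N(n,d)\geq n-1-\lfloor d/2\rfloor$ and $N(n,d)=\Omega(1+\sqrt{n/\log d})$.
\item If $d\geq2n^{3}$, then
$$
N_{0}(n,d)=\Theta\left(1+\frac{n}{\log d}\right),
\qquad
N(n,d)=\Theta\left(1+\sqrt{\frac{n}{\log d}}\right).
$$
Both upper bounds are attained by formulas whose scalar operations are only maxima, sums and rational multiples.
\item If $d\geq2n$, then $N(n,d)=O(\sqrt{n}\log^{4}n)$.
\end{enumerate}
The lower bounds remain valid for formulas that are required to be correct only when all entries of $A$ and $B$ are finite.
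\end{theorem}

The last sentence shows that the irreducibility assumption of \cite{Krivulin2012} does not affect the bounds. The theorem is proved in the next three subsections.

\subsection{Lower Bounds}

To refute a formula, we exhibit two admissible pairs on which it obtains the same traces, although their minima differ. We describe the pairs by their graphs. In each of them, vertex $1$ carries a loop with label $A$ and a loop with label $B$ of weight $0$, so every word has a finite trace.

Consequently, the infinite entries of both pairs can be replaced by a sufficiently large negative number without changing the trace of any word of length at most $d$. Since $d\geq n$, this preserves admissibility and the minima, which accounts for the last sentence of Theorem~\ref{T-main}.

\begin{proof}[Proof of statement 1]
Consider a correct flat formula with polynomials $P_{1},\ldots,P_{r}$. We may assume that each has a finite coefficient. Take the graph that consists only of the two loops at vertex $1$, where the loop with label $A$ has weight $\mu$. Then $\theta=\mu$, and a word of order $k$ has trace $k\mu$.

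Choose $\mu$ outside a finite set so that, for each $j$, all maximal terms of $\tr P_{j}$ come from words of the same order $k_{j}$. If we slightly raise the traces of words whose orders differ from $k_{1},\ldots,k_{r}$, then no $\tr P_{j}$ changes.

Let $d=n$, and suppose that some $k\in[n]$ is not among the $k_{j}$. If $k<n$, add a cycle through the vertices $2,\ldots,n$ that has $k$ arcs with label $A$ and weight $\mu+\varepsilon$, and $n-1-k$ arcs with label $B$ and weight $0$. If $k=n$, add a cycle through all vertices whose arcs have label $A$ and weight $\mu+\varepsilon$. In both cases, a new closed walk of length at most $n$ is a single traversal of the added cycle, since $2(n-1)>n$. Only words of order $k$ change their traces, and they do so by $k\varepsilon$. For small $\varepsilon>0$, the formula returns the same value, whereas the minimum becomes $\mu+\varepsilon$. This contradiction gives $r\geq n$, and so $N_{0}(n,n)=n$.

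For general $d$, add instead a cycle of length $k\leq n-1$ that avoids vertex $1$ and whose arcs have label $A$ and weight $\mu+\varepsilon$. Only the words $A^{m}$ with $m$ a positive multiple of $k$ are affected. Hence every $k\in[n-1]$ divides one of the positive numbers $k_{j}\leq d$. It follows that $d^{r}\geq\lcm(1,\ldots,n-1)=e^{\Omega(n)}$.
\end{proof}

When the coefficients depend on earlier traces, we construct the graph while the formula is being evaluated.

Let $\mathcal{J}$ be a finite set of positive integers with values $\mu_{k}>0$ for $k\in\mathcal{J}$. We say that an admissible pair \emph{realizes} these data if its minimum is the largest of $0$ and the $\mu_{k}$, if
$$
\tr A^{m}=m\max(\{0\}\cup\{\mu_{k}:k\in\mathcal{J},\ k\mid m\}),
\qquad
m\in[d],
$$
and if all other words of length at most $d$ have trace $0$.

\begin{lemma}\label{L-adversary}
Let $\mathcal{K}$ be a finite set of positive integers such that every $m\in[d]$ has at most $\delta$ divisors in $\mathcal{K}$, and let $r\geq0$ be an integer with $r\delta<|\mathcal{K}|$. Suppose that every $\mathcal{J}\subseteq\mathcal{K}$ with $|\mathcal{J}|\leq r+1$, with any positive values, is realized by a pair of order $n$.

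Then $N(n,d)>r$.
\end{lemma}
\begin{proof}
Consider a formula with $r$ traces. After $j$ steps, we keep a set $\mathcal{J}$ of at most $j$ numbers with assigned values, a set $\mathcal{L}\subseteq\mathcal{K}\setminus\mathcal{J}$ of at least $|\mathcal{K}|-j\delta$ numbers, and a nonempty interval $(\mu,\nu)$, where $\mu$ is the largest of $0$ and the assigned values. An \emph{extension} adds to $\mathcal{J}$ some elements of $\mathcal{L}$, possibly none, with values in $(\mu,\nu)$, keeping the total number at most $r+1$.

We maintain the condition that $\tau_{1},\ldots,\tau_{j}$ are the same for all extensions. Initially, $\mathcal{J}=\emptyset$, $\mathcal{L}=\mathcal{K}$ and $(\mu,\nu)=(0,1)$.

By this condition, $P_{j+1}$ is the same for all extensions. Let $c_{m}$ be its coefficient at $A^{m}$. Denote by $\mathcal{M}$ the set of those $m\in[d]$ that have a finite $c_{m}$ and a divisor in $\mathcal{L}$. If $\mathcal{M}$ is empty, then $\tau_{j+1}$ is already the same for all extensions, and we change nothing.

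Otherwise, choose $\mu'\in(\mu,\nu)$ so that the numbers $c_{m}+m\mu'$ for $m\in\mathcal{M}$ are distinct, and let the largest correspond to $m=m'$. Then choose $\nu'\in(\mu',\nu)$ so that
\begin{equation}
c_{m}+m\nu'<c_{m'}+m'\mu',
\qquad
m\in\mathcal{M}\setminus\{m'\}.
\label{I-margin}
\end{equation}
Add to $\mathcal{J}$ one divisor of $m'$ from $\mathcal{L}$, with value $\mu'$. Remove all divisors of $m'$ from $\mathcal{L}$, and replace the interval by $(\mu',\nu')$.

Every new extension is also an old one, so the first $j$ traces are preserved. In $\tau_{j+1}$, the term with $A^{m'}$ equals $c_{m'}+m'\mu'$ for all new extensions. The only terms that can vary are those with $m\in\mathcal{M}\setminus\{m'\}$, and they are smaller by \eqref{I-margin}. Thus the condition holds for $j+1$.

After $r$ steps, $\mathcal{L}$ is still nonempty. The extension by nothing and an extension by one element give the same traces and different minima.
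\end{proof}

\begin{proof}[Proof of statement 2]
In both constructions, the two loops at vertex $1$ have weight $0$. All other arcs have label $A$ and avoid this vertex.

For the first bound, let $\mathcal{K}$ consist of the integers $k$ with $d/2<k\leq n-1$. We may assume it to be nonempty. Arrange the vertices other than $1$ in a path $v_{1}\to\cdots\to v_{n-1}$ with arcs of weight $0$. For each $k\in\mathcal{J}$, add an arc from $v_{k}$ to $v_{1}$ of weight $k\mu_{k}$. A closed walk of length at most $d$ on these vertices uses exactly one added arc, and $k\in\mathcal{K}$ divides $m\in[d]$ only if $m=k$. The pair therefore realizes the data. Lemma~\ref{L-adversary} with $\delta=1$ and $r=|\mathcal{K}|-1$ gives $N(n,d)\geq n-1-\lfloor d/2\rfloor$.

For the second bound, put $z=\sqrt{n\ln d}$. Since $N(n,d)\geq1$, we may assume that $n/\ln d$ exceeds a large constant, and in particular that $z\geq4$. Let $\mathcal{K}$ be the set of primes in $(z/2,z]$. Then $|\mathcal{K}|=\Omega(z/\ln z)$. A number $m\in[d]$ has at most $\ln d/\ln(z/2)$ divisors in $\mathcal{K}$, so we can take $\delta=2\ln d/\ln z$.

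We realize the data by disjoint cycles of lengths $k\in\mathcal{J}$, giving weight $\mu_{k}$ to every arc of the cycle of length $k$. The lemma applies if $(r+1)z\leq n-1$ and $r<|\mathcal{K}|/\delta$. Both $(n-1)/z$ and $|\mathcal{K}|/\delta$ are $\Omega(\sqrt{n/\ln d})$, which gives the result.
\end{proof}

\subsection{A Closed Form with Few Traces}

The last construction uses disjoint cycles, so each trace that it defeats costs many new vertices. The next theorem rests on the fact that, for high degrees, this cost cannot be avoided.

With $C=AB^{\ast}$, define the function
$$
\varphi(t)=\Tr((-t)\otimes C)=\max_{m\in[n]}(\tr C^{m}-mt).
$$
Each value of $\varphi$ is one trace of degree at most $n^{2}$. The function is convex and piecewise linear, its slopes lie in $\{-1,\ldots,-n\}$, and its only root is $\theta$.

\begin{theorem}\label{T-closed}
Suppose that $(A,B)$ is admissible, $K$ is a positive integer, and $M$ is a finite set of integers not less than $n^{2}$ such that every number in $[K]$ divides an element of $M$. Put
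\begin{equation}
t_{0}=\max\left\{\min\left(\Tr C,\frac{\Tr C}{n}\right),\ \max_{m\in M}\frac{\tr C^{m}}{m}\right\},
\label{E-start}
\end{equation}
and, for $i\geq0$,
\begin{equation}
\begin{gathered}
u_{i}=\varphi(t_{i}),
\qquad
v_{i}=\varphi(t_{i}+u_{i}/n),
\\
t_{i+1}=t_{i}+\max_{s\in[n]}\left(\frac{2u_{i}}{s}-\frac{n(u_{i}-v_{i})}{s^{2}}\right).
\end{gathered}
\label{E-step}
\end{equation}

Then the minimum in \eqref{P-xAx} is $\theta=t_{q}$, where $q=\lfloor2n/K\rfloor$.
\end{theorem}

Since $\min(a,b)=-\max(-a,-b)$, the formula uses only the operations of the semifield. In tropical notation, \eqref{E-step} reads
$$
u_{i}=\Tr(t_{i}^{-1}C),
\quad
v_{i}=\Tr(t_{i}^{-1}u_{i}^{-1/n}C),
\quad
t_{i+1}=t_{i}\bigoplus_{s=1}^{n}u_{i}^{2/s}(u_{i}^{-1}v_{i})^{n/s^{2}}.
$$

\begin{proof}
We first show that $\varphi$ has at most $2n/K$ linear pieces between $t_{0}$ and $\theta$, and then that each step \eqref{E-step} passes at least one piece. The first part uses a splicing of walks modulo a cycle length, as is customary in bounds on transients (see, e.g., \cite{Hartmann1999}).

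The number $\Tr C$ is finite and equals $\tr C^{m}$ for some $m\in[n]$. Hence $\min(\Tr C,(\Tr C)/n)\leq(\tr C^{m})/m\leq\theta$. It follows that $t_{0}$ is finite and $t_{0}\leq\theta$. If $t_{i}=\theta$, then $u_{i}=v_{i}=0$ and $t_{i+1}=\theta$. We may thus assume that $t_{0}<\theta$.

\emph{The number of pieces.}
We work in the graph of the admissible pair $(C,O)$, where the order of a walk equals its length. For each linear piece of $\varphi$ on $[t_{0},\theta]$, choose an interior point $t$ and a closed walk $W$ with $|W|\leq n$ and $\omega(W)-t|W|=\varphi(t)$. The piece has slope $-|W|$, so the chosen walks have distinct lengths.

Let $x(W)$ be the number of distinct vertices of $W$. Since $\varphi(t)>0$, the walk $W$ is $t$-positive and contains a $t$-positive cycle $Z(W)$. Both are also $t_{0}$-positive. Splicing $Z(W)$ into $W$ increases $\omega(W)-t|W|$, so the maximality of $W$ forces $|W|+|Z(W)|>n$. Therefore,
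\begin{equation}
n-x(W)<|W|\leq n.
\label{I-window}
\end{equation}

Divide the chosen walks into groups as follows. Among the walks not yet grouped, take one with the greatest $x(W)$ as a leader. Its group consists of all ungrouped walks that share a vertex with it, including the leader itself. Repeat until no walks remain. The leaders are pairwise disjoint, so their values $x(W)$ sum to at most $n$.

Consider a group with leader $W_{0}$, and put $x=x(W_{0})$ and $a=|Z(W_{0})|$. Let $g$ be the greatest common divisor of $a$ and all lengths in the group. We claim that $g>K$.

Otherwise, $g$ divides some $m\in M$. Modulo $a$, the lengths in the group generate all multiples of $g$. Hence there are walks $W_{1},\ldots,W_{b}$ in the group, with repetitions allowed, such that
$$
m-|W_{0}|\equiv|W_{1}|+\cdots+|W_{b}|\pmod{a}.
$$
If $b\geq0$ is least possible, the $b+1$ partial sums on the right, starting from $0$, are distinct modulo $a$. Thus $b+1\leq a$, and $|W_{0}|+\cdots+|W_{b}|\leq an\leq n^{2}\leq m$.

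Splice $W_{1},\ldots,W_{b}$ into $W_{0}$, and then add copies of $Z(W_{0})$ until the length is exactly $m$. The result is a $t_{0}$-positive closed walk of length $m$. This gives $\tr C^{m}>mt_{0}$, contrary to \eqref{E-start}, and proves the claim.

By \eqref{I-window} and the choice of the leader, the lengths in the group are distinct multiples of $g$ in $(n-x,n]$. As $K<g\leq a\leq x$, there are at most $\lceil x/g\rceil\leq2x/K$ of them. Summation over the groups shows that the number of pieces is at most $q$.

\emph{One step.}
Suppose that $t_{0}\leq t_{i}<\theta$, and write $t,u,v$ for $t_{i},u_{i},v_{i}$. Then $u>0$. Put $t'=t+u/n$. The chord of $\varphi$ between $t$ and $t'$ has slope $-\rho$, where $\rho=n(u-v)/u$ satisfies $1\leq\rho\leq n$. We rewrite \eqref{E-step} as
\begin{equation}
t_{i+1}-t
=
u\max_{s\in[n]}\left(\frac{2}{s}-\frac{\rho}{s^{2}}\right)
=
\frac{u}{\rho}\max_{s\in[n]}\left(1-\frac{(s-\rho)^{2}}{s^{2}}\right).
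\label{E-secant}
\end{equation}
The term with $s=n$ gives $t_{i+1}\geq t'$. The last expression gives $t_{i+1}\leq t+u/\rho$, with equality if $\rho$ is an integer.

The point $t+u/\rho\geq t'$ is the root of the extended chord. By convexity, $\varphi$ is nonnegative there, and so $t_{i+1}\leq\theta$.

Let $e\leq\theta$ be the right end of the piece that lies immediately to the right of $t$. If $t'\geq e$, then $t_{i+1}\geq e$. If $t'<e$, the chord lies on this piece, so $\rho$ is an integer. In that case $t_{i+1}$ is the root of the line containing the piece, and $t_{i+1}\geq e$ because $\varphi(e)\geq0$. Each step therefore passes a piece without passing $\theta$, which gives $t_{q}=\theta$.
\end{proof}

The formula in Theorem~\ref{T-closed} has at most $1+|M|+4n/K$ traces.

\begin{proof}[Proof of statement 3 of Theorem~\ref{T-main}]
The lower bounds have been proved. Put $D=\lfloor d/n\rfloor$. Then $D\geq2n^{2}$ and $D\geq\sqrt{d}$, and $C^{m}$ has degree at most $d$ for every $m\leq D$.

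For a flat formula, take $M$ from Lemma~\ref{L-cover} with $K=n$. The graph of $(C,O)$ has a cycle of mean weight $\theta$, and its length divides some $m\in M$. Hence $\theta=\max_{m\in M}(\tr C^{m})/m$, which involves $O(1+n/\log d)$ traces.

In the general case, take $M$ from Lemma~\ref{L-cover} with $K=\min(n,\lceil\sqrt{n\ln D}\rceil)$. Replace each element of $M$ by its largest multiple not exceeding $D$, which is greater than $D/2\geq n^{2}$. Theorem~\ref{T-closed} then gives a formula with $O(1+K/\log D+n/K)=O(1+\sqrt{n/\log d})$ traces.
\end{proof}

Any $K$ consecutive integers contain a multiple of every number in $[K]$. This yields a fully explicit special case.

\begin{corollary}\label{C-explicit}
Let $n\geq3$, $K=\lceil2\sqrt{n}\rceil$ and $M=\{n^{2},\ldots,n^{2}+K-1\}$.

Then \eqref{E-start} and \eqref{E-step} give the minimum in \eqref{P-xAx} for every admissible pair with at most $4\sqrt{n}+2$ traces of degree at most $2n^{3}$.
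\end{corollary}

We can also drop the restriction on the degree and count operations instead. A \emph{matrix program} starts from $A$, $B$ and $I$. In one operation, it forms a sum or product of two available matrices, multiplies one by a scalar, or takes a trace. The scalars and the output are arbitrary functions of the traces already taken.

\begin{corollary}\label{C-programs}
Every matrix program that returns $\theta$ for all admissible pairs of order $n$ has $\Omega(n^{1/3})$ operations. There is such a program with $O(\sqrt{n\log n})$ operations.
\end{corollary}
\begin{proof}
A program with $r$ operations is a trace formula of degree $\max(n,2^{r})$ with at most $r$ traces. Statement 2 of Theorem~\ref{T-main} gives $r^{2}\max(r,\log n)=\Omega(n)$, and the first claim follows.

For the second, take $K=\lceil\sqrt{n\ln n}\rceil$ and $M=\{n^{2},\ldots,n^{2}+K-1\}$. We have $X^{\ast}=(I\oplus X)^{n-1}$ and $\Tr X=\tr(XX^{\ast})$. With repeated squaring, \eqref{E-start} therefore takes $O(K+\log n)$ operations, and each of the $O(n/K)$ steps \eqref{E-step} takes $O(\log n)$.
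\end{proof}

\subsection{Formulas of Degree \texorpdfstring{$2n$}{2n}}

The linear lower bound in Theorem~\ref{T-main} uses cycles too long for two of them to fit in one word. We now show that the number of traces drops as soon as any two cycles fit. Unlike Theorem~\ref{T-closed}, the procedure below branches on the values of the traces, and we do not bound the work done between traces.

\begin{proof}[Proof of statement 4 of Theorem~\ref{T-main}]
We may assume that $n$ is large. The procedure keeps a real number $t\leq\theta$, which never decreases, and eliminates $t$-positive walks of increasing lengths. It starts from $t=\min(\tau,\tau/n)$, where $\tau=\tr(S_{1,n}\oplus\cdots\oplus S_{n,n})$. This value is finite and at most $\theta$ by \eqref{E-theta}.

To \emph{probe} a positive integer $k$ is to evaluate $\tr S_{k,2n}$ and replace $t$ by $\max(t,(\tr S_{k,2n})/k)$. By property (c) of Section~\ref{S-walks}, this keeps $t\leq\theta$. From then on, no $t$-positive closed walk of length at most $2n$ has order $k$.

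There is one stage for each power of two $\ell<n$, in increasing order, and a last stage for $\ell=n$. Before stage $\ell$, there is no $t$-positive closed walk of length at most $\ell/2$. The stage eliminates those of length at most $\ell$, that is, it empties the set
$$
L=\{k\in[\ell]:\tr S_{k,\ell}>kt\}.
$$
This set only shrinks as $t$ grows. After the last stage, $t=\theta$ by \eqref{E-theta}.

For $Q\subseteq[\ell]$, the trace of $\bigoplus_{k\in Q}(-kt)\otimes S_{k,\ell}$ is positive if and only if $Q$ meets $L$. By bisection, $O(\log n)$ traces either find an element of $Q\cap L$ or show that there is none. We call this a \emph{search} in $Q$. It does not change $t$.

For the analysis, let $L_{i}\subseteq L$ be the set of orders of the $t$-positive closed walks of length at most $\ell$ through vertex $i$. At every moment of the stage, two facts hold.
\begin{itemize}
\item[(i)]
Each $k\in L$ belongs to more than $\ell/2$ of the sets $L_{i}$. Indeed, by (b), a $t$-positive closed walk contains a $t$-positive cycle, whose length must exceed $\ell/2$.
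\item[(ii)]
If $s\ell\leq2n$, then no sum of at most $s$ elements of one set $L_{i}$ has been probed. This follows from (a) by splicing at vertex $i$.
\end{itemize}

Let $\sigma=\lceil\log_{3/2}n\rceil+1$. We distinguish two kinds of stages.

\emph{Stages with $\sigma\ell\leq2n$.}
Put $j=\lceil\ell\ln n/\sqrt{n}\rceil\leq\ell$, and probe the $O(\sqrt{n}\log^{2}n)$ elements of the set $M$ from Lemma~\ref{L-cubes}. By (ii), every $L_{i}$ now has at most $j-1$ elements. Then (i) gives
$$
|L|\leq2n(j-1)/\ell\leq2\sqrt{n}\ln n.
$$
We repeatedly search in $[\ell]$ and probe the element found, until $L$ is empty. The stage takes $O(\sqrt{n}\log^{2}n)$ traces, and there are $O(\log n)$ such stages.

\emph{Stages with $\sigma\ell>2n$.}
Put $h=\lceil1+\sigma\ln n\rceil=O(\log^{2}n)$ and $p=\ln^{2}n/\sqrt{n}\leq1$. By (i), each $k\in L$ belongs to more than a fraction $1/\sigma$ of the sets $L_{i}$. The greedy bound shows that, at every moment, $L$ is the union of at most $h$ of these sets.

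We keep a known set $U$ with $L\subseteq U\subseteq[\ell]$, starting from $U=[\ell]$. While $p|U|\geq768h^{2}\ln(4n)$, we halve $U$ by the following round.

Take $M$ and $\mathcal{F}$ from Lemma~\ref{L-containers}, and probe all elements of $M$. Since $2\ell\leq2n$, fact (ii) gives $(L_{i}+L_{i})\cap M=\emptyset$, so each $L_{i}$ lies in a member of $\mathcal{F}$. Let $\mathcal{G}$ be the family of unions of $h$ members of $\mathcal{F}$, not necessarily distinct. Then $|\mathcal{G}|\leq|\mathcal{F}|^{h}$, every member of $\mathcal{G}$ has at most $|U|/4$ elements, and some member contains $L$.

We now apply the halving method of learning theory \cite{Littlestone1988}. Let $U'$ be the set of numbers that belong to more than half of the members of $\mathcal{G}$. By double counting, $|U'|\leq|U|/2$. Search in $U\setminus U'$. If nothing is found, replace $U$ by $U'$ and end the round. If an element $k\in L$ is found, delete from $\mathcal{G}$ all members that do not contain $k$, recompute $U'$, and search again. Each deletion removes at least half of $\mathcal{G}$ and spares the members that contain $L$. The round thus ends after at most $1+h\log_{2}|\mathcal{F}|$ searches.

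By Lemma~\ref{L-containers}, the number of traces in a round is
$$
O(pn+hp^{-1}\log(8h)\log^{2}n)=O(\sqrt{n}\log^{2}n\log\log n).
$$
After $O(\log n)$ rounds, we have $|U|<768h^{2}p^{-1}\ln(4n)=O(\sqrt{n}\log^{3}n)$. We then probe all elements of $U$, which empties $L$.

There are $O(\log\sigma)=O(\log\log n)$ stages of the second kind. In total, the procedure uses $O(\sqrt{n}\log^{3}n(\log\log n)^{2})=O(\sqrt{n}\log^{4}n)$ traces, all of degree at most $2n$. This completes the proof of Theorem~\ref{T-main}.
\end{proof}

\subsection{Illustrative Examples}

We apply Theorem~\ref{T-closed} with $n=7$, $K=2$ and $B=O$, so that $C=A$. The order is too small for any saving, but it shows the roles of \eqref{E-start} and \eqref{E-step}.

First, let the finite entries of $A$ be
$$
a_{12}=a_{23}=\cdots=a_{67}=0,
\quad
a_{41}=16,
\quad
a_{51}=19,
\quad
a_{61}=20,
\quad
a_{71}=19.
$$
The graph has four cycles through vertex $1$, and
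$$
\varphi(t)=\max(16-4t,\ 19-5t,\ 20-6t,\ 19-7t).
$$
The breakpoints are $-1$, $1$ and $3$, so there are four pieces to the left of the root $\theta=4$.

Take $M=\{50\}$. The heaviest closed walk of length $50$ consists of ten cycles of length $4$ and two of length $5$. Hence $\tr C^{50}=198$ and $t_{0}=99/25$. Because the cycles overlap, one high power has moved the starting point past all breakpoints. We then calculate $u_{0}=4/25$, $v_{0}=12/175$ and
$$
t_{1}=\frac{99}{25}+\frac{1}{25}\max_{s\in[7]}\left(\frac{8}{s}-\frac{16}{s^{2}}\right)=4.
$$

Second, let the graph consist of disjoint cycles of lengths $2$ and $5$, whose arcs have weights $8$ and $9$, respectively. Take $M=\{52\}$. The trace $\tr C^{52}=416$ does not depend on the longer cycle, which is the effect used in Lemma~\ref{L-adversary}. We have $\Tr C=48$ and $t_{0}=8$. The hidden cycle is recovered by \eqref{E-step}, which gives $u_{0}=5$, $v_{0}=10/7$ and
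$$
t_{1}=8+\max_{s\in[7]}\left(\frac{10}{s}-\frac{25}{s^{2}}\right)=9=\theta.
$$

\end{document}
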